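# A Short Equilibrium Proof for Repeated Matching with Moral Hazard and Adverse Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform sees what its agents produce, but it sees neither their qualities nor their efforts. Ahuja & van der Schaar (2016) proposed a mechanism that ranks the agents by their early outputs and then matches them to tasks assortatively. Their main theorem says that a threshold strategy is almost surely a best response to any behavior of the others. Under a monotonicity condition, it also says that no equilibrium is better for any agent than the threshold equilibrium. In this paper we give a short, self-contained proof of the whole theorem. We compare strategies at each finite horizon, so the limits of efforts and ranks are never needed. We compare equilibria by adding up utilities: the amounts that the agents can guarantee individually already sum to the most that they can earn together. The same proof covers deterministic outputs and noise with finite variance.

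## 1 Introduction

Crowdsourcing platforms assign tasks of unequal value to agents of unequal skill, over and over again. A platform would like its best agents to work hard on its best tasks. It faces adverse selection, since skill is hidden, and moral hazard, since effort is hidden too. Ahuja & van der Schaar (2016), cited below as AS, address both problems with a short ranking stage followed by a permanent assortative matching. Their central result is Theorem 3, which describes the equilibria when outputs are noisy and agents must learn their own qualities. Their Theorem 1 is its noiseless counterpart.

The proof in AS computes the limits of the scores, tasks and efforts, and then optimizes over these limits. We simplify it along the following dimensions:

1. **Limits and ties:** AS assume that average efforts converge, and they discuss tied limiting scores separately. We compare two strategies at the same horizon and with the same noise, so neither issue arises.
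2. **Learning:** AS distinguish agents above, below and at the threshold. We bound the loss from using an estimated quality by one inequality.
3. **Other equilibria:** AS find a displaced agent by the pigeonhole principle and examine its incentives in two cases. We only add up utilities, and this determines the payoffs in every equilibrium.
4. **Noise:** AS sketch a normal approximation for the sum in which effort multiplies noise. We give a complete argument of a few lines.

The first part of the paper states the result for deterministic outputs, and the second part states it for stochastic outputs. The Appendix proves both at once. The only limit theorem that we quote is the strong law of large numbers for i.i.d. variables. The results of AS on the designer's performance and on regret are separate statements and are not treated here.

## 2 Related Literature

**Literature on Repeated Matching:** The model, mechanisms and strategies are those of AS. We also take from them the observation that, because histories are private, extra effort improves an agent's rank without affecting the other scores. A later version of their paper, Ahuja & van der Schaar (2019), uses task-dependent productivities and a Gale–Shapley matching stage. It shows that the equilibrium payoff of that model is unique under additional assumptions, so we do not claim payoff uniqueness as a new idea. The comparison in Section 1 is with the 2016 proof; we have not examined the appendix of the later version.

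**Literature on Sorting and Guaranteed Payoffs:** Assortative matching maximizes a supermodular total (Lorentz 1953; Becker 1973). We prove the case that we need in one line. A game in which the individual guarantees exhaust the total payoff is called inessential (von Neumann & Morgenstern 1944; Moulin 1986). Our contribution here is to recognize that the agents' game in AS has this property under their monotonicity condition.

**Literature on Estimation:** Lemma 1 uses the exponential method of Bercu & Touati (2008, Lemmas 2.1 and B.1) and Delyon (2009), with cruder constants that shorten the proof. Inequality (3) is the usual bound for a plug-in decision rule (Devroye et al. 1996, Chapter 2).

## 3 Repeated matching in a non-stochastic setting

**Agents and tasks:** There are $N$ agents and $N$ tasks. The agents have distinct qualities $F(i)\ge 0$, and the tasks have qualities $1\le G(1)<\dots<G(N)$.

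**Effort and output:** In each time slot $t=0,1,\dots$, agent $i$ is assigned a task $j$ and chooses an effort $e\in[0,e_i^{\max}]$, where $0<e_i^{\max}<\infty$. It produces $W=F(i)G(j)e$ at cost $c_ie^2$, where $c_i\ge0$. Its normalized output is $W/G(j)$.

**Strategies:** An agent observes only its own tasks, efforts, outputs and payments. A strategy $\pi_i$ is a measurable rule that chooses the effort from these observations, possibly with the help of a private random seed. We write $\pi=(\pi_i,\pi_{-i})$ for a strategy profile.

**Utility of the agents:** Let $U_i^T(\pi)$ be the average of payment minus cost over the slots $0,\dots,T$. The long-term utility is
$$U_i(\pi)=\liminf_{T\to\infty}U_i^T(\pi).$$

**Equilibrium:** All profiles are evaluated on the same random draws. As in AS, $\pi_i$ is a best response to $\pi_{-i}$ if, for every $\pi_i'$, we have $U_i(\pi_i,\pi_{-i})\ge U_i(\pi_i',\pi_{-i})$ almost surely. A Nash equilibrium (NE) is a profile of mutual best responses.

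### 3.1 The FILI mechanism

The mechanism that AS call "first impression is the last impression" has a parameter $\alpha>0$.

**A) Payment function:** An output $W$ on task $j$ earns $\alpha W^2/G(j)$.

**B) Matching function:**

1. **Ranking stage:** Slot $0$ uses a random one-to-one matching. The score $R_i$ of agent $i$ is its normalized output.
2. **Operational stage:** From then on, the agent with the $k$-th lowest score holds task $k$. Ties are broken by a random priority order drawn at the start.

We write $g_i$ for the quality of the task that agent $i$ holds in the operational stage.

### 3.2 The threshold strategy

Under the threshold based bang-bang strategy $\pi_i^*$, agent $i$ exerts $e_i^{\max}$ in the ranking stage. In the operational stage it exerts $e_i^{\max}$ if $\alpha F(i)^2g_i>c_i$, and zero otherwise. Define the value to agent $i$ of a task of quality $g$ as
$$V_i(g)=(e_i^{\max})^2\max\{\alpha F(i)^2g-c_i,\,0\}.$$
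This function is nondecreasing in $g$. The following condition is used only to compare equilibria.

**Assumption 1:** When the agents are numbered in increasing order of $F(i)$, the costs $c_i$ are nonincreasing and the products $s_i=F(i)e_i^{\max}$ are strictly increasing.

The theorems of AS assume decreasing costs and a common maximum effort, which imply Assumption 1. Assumption 1 itself is the weaker condition used in their appendix.

**Theorem 1** (Theorem 1 of AS)**:** In the FILI mechanism,

- $\pi_i^*$ is a best response to every $\pi_{-i}$.
- The profile $\pi^*=(\pi_1^*,\dots,\pi_N^*)$ is a NE.
- Under Assumption 1, every NE gives each agent $i$ the utility $V_i(G(i))$ almost surely. In particular, no NE is better for any agent than $\pi^*$.

## 4 Repeated matching in a stochastic setting

**Output:** Agent $i$ working on task $j$ in slot $t$ now produces $W=F(i)G(j)e+Z_{ij}^t$. The variables $Z_{ij}^t$ are mutually independent and identically distributed in $t$, with mean zero and finite variance $\sigma_{ij}^2$. They are independent of the initial matching, the priority order and the private seeds. An agent need not know its own quality.

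**Utility of the agents:** The last slot $T$ is announced in advance. A strategy specifies a rule for each $T$, and the rules for different horizons may be unrelated. As in AS, all horizons use the same noise variables. We keep the definitions of Section 3. Thus $U_i$ equals the almost sure limit used by AS whenever that limit exists.

### 4.1 The IILI mechanism

The mechanism that AS call "initial impression is the last impression" has a longer ranking stage.

**A) Payment function:** An output $W$ of agent $i$ on task $j$ earns $\alpha(W^2-\sigma_{ij}^2)/G(j)$.

**B) Matching function:**

1. **Ranking stage:** The first $n=\lfloor\sqrt T\rfloor+1$ slots all use the same random matching. The score $R_i$ is the mean normalized output of agent $i$ over these slots.
2. **Operational stage:** In the remaining slots, tasks are assigned by score as in Section 3.1.

### 4.2 The threshold learning strategy

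Under the learning version of $\pi_i^*$, agent $i$ exerts $e_i^{\max}$ throughout the ranking stage and estimates its quality by $\hat F(i)=R_i/e_i^{\max}$. In the operational stage it exerts $e_i^{\max}$ if $\alpha\hat F(i)^2g_i>c_i$, and zero otherwise.

**Theorem 2** (Theorem 3 of AS)**:** In the IILI mechanism,

- The learning strategy $\pi_i^*$ is a best response to every $\pi_{-i}$.
- The profile $\pi^*$ is a NE.
- Under Assumption 1, every NE gives each agent $i$ the utility $V_i(G(i))$ almost surely. In particular, no NE is better for any agent than $\pi^*$.

## 5 Conclusion

The equilibrium theorem of AS rests on two facts. First, the threshold strategy wins the best task within an agent's reach and extracts the full value of that task. Second, under Assumption 1, the utilities that this strategy guarantees add up to the largest possible total. Neither fact requires efforts, ranks or utilities to converge.

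## Appendix

We write $I(A)$ for the indicator of $A$. All asymptotic statements hold almost surely as $T\to\infty$, for the profiles under consideration. We begin with a law of large numbers whose weights may depend on both the past and the horizon.

**Lemma 1:** Let $(\mathcal F_t)$ be a filtration. Let $Z_0,Z_1,\dots$ be identically distributed with mean zero and variance $\sigma^2<\infty$, where $Z_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. If each $a_t^T\in[-1,1]$ is $\mathcal F_t$-measurable, then $\sum_{t=0}^Ta_t^TZ_t=o(T)$.

**Proof.** For real $x$, the positive numbers $1+x+x^2$ and $1-x+x^2$ have product $1+x^2+x^4\ge1$. Hence
$$\log(1+x+x^2)\ge-\log(1-x+x^2)\ge x-x^2 .$$
Put $x_t=a_t^TZ_t/\sqrt T$ and $Y_T=\prod_{t=0}^T(1+x_t+x_t^2)$. Given $\mathcal F_t$, factor $t$ has mean at most $1+\sigma^2/T$. So $E[Y_T]\le(1+\sigma^2/T)^{T+1}\le \exp(2\sigma^2)$.

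The series $\sum_{T\ge1}Y_T/T^2$ therefore has finite mean, and $Y_T\le T^2$ for all large $T$. Taking logarithms,
$$\frac1{\sqrt T}\sum_{t=0}^Ta_t^TZ_t\;\le\;\log Y_T+\sum_{t=0}^Tx_t^2\;\le\;2\log T+\frac1T\sum_{t=0}^TZ_t^2 .$$
The last term tends to $\sigma^2$ by the strong law. The same bound holds for the weights $-a_t^T$, so the sum is $O(\sqrt T\log T)$. $\square$

**Proof of Theorems 1 and 2.** For FILI, read what follows with $n=1$ and zero noise. Then $\hat F(i)=F(i)$, and the two versions of $\pi_i^*$ agree.

Let $e_i^t$ be the effort of agent $i$ in slot $t$. We suppress the dependence of efforts, scores and tasks on $T$. If agent $i$ holds task $j$ in the ranking stage, then
$$R_i=\frac{F(i)}{n}\sum_{t<n}e_i^t+\varepsilon_i\;\le\;s_i+\varepsilon_i,\qquad\text{where }\ \varepsilon_i=\frac1{nG(j)}\sum_{t<n}Z_{ij}^t. \tag{1}$$
The error $\varepsilon_i$ does not depend on the strategies, and $\varepsilon_i\to0$ by the strong law. Under $\pi_i^*$ we have equality in (1), and so $\hat F(i)\to F(i)$.

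**Step 1: The value of a task.** We claim that, for every profile,
$$U_i^T\le V_i(g_i)+o(1),\qquad\text{and}\qquad U_i^T=V_i(g_i)+o(1)\ \text{ if agent $i$ uses }\pi_i^*. \tag{2}$$
Expanding the payment, the utility in slot $t$ on task $j$ is
$$\big(\alpha F(i)^2G(j)-c_i\big)(e_i^t)^2+2\alpha F(i)\,e_i^tZ_{ij}^t+\frac{\alpha}{G(j)}\big((Z_{ij}^t)^2-\sigma_{ij}^2\big).$$

The second terms sum to $o(T)$. To see this, let $\mathcal F_t$ be generated by the initial random draws and all noise before slot $t$. Then apply Lemma 1, for each $j$, with $a_t^T=(e_i^t/e_i^{\max})\,I(i\text{ holds }j\text{ in slot }t)$.

The third terms also sum to $o(T)$. Indeed, the task is constant within each of the two stages, and the strong law gives
$$\max_j\max_{k\le T+1}\Big|\sum_{t<k}\big((Z_{ij}^t)^2-\sigma_{ij}^2\big)\Big|=o(T).$$

The first terms are bounded, and $n=o(T)$. Writing $m=\alpha F(i)^2g_i-c_i$, we are left with
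$$U_i^T=\frac{m}{T+1}\sum_{t=n}^T(e_i^t)^2+o(1)\le V_i(g_i)+o(1).$$
Under $\pi_i^*$ this becomes $U_i^T=(e_i^{\max})^2\,m\,I(\hat m>0)+o(1)$, where $\hat m=\alpha\hat F(i)^2g_i-c_i$. The decision can be wrong only when zero lies between $m$ and $\hat m$, so
$$0\le\max\{m,0\}-m\,I(\hat m>0)\le|m-\hat m|\le\alpha G(N)\,|F(i)^2-\hat F(i)^2|\to0. \tag{3}$$
This proves (2).

**Step 2: Best response.** Fix a profile $\pi$, and let $g_i^*$ be the task quality that agent $i$ receives if it alone switches to $\pi_i^*$. In the ranking stage the other agents observe nothing that depends on its efforts, so their scores do not change. By (1), its own score does not fall. Hence $g_i^*\ge g_i$ at every horizon, and (2) gives
$$U_i^T(\pi)\le V_i(g_i)+o(1)\le V_i(g_i^*)+o(1)=U_i^T(\pi_i^*,\pi_{-i})+o(1).$$
Taking lower limits proves the first assertion, and the second follows from it.

**Step 3: What each agent can guarantee.** From now on let Assumption 1 hold. If agent $i$ uses $\pi_i^*$, its score tends to $s_i$. By (1), each agent $k<i$ scores at most $s_k+o(1)$, and $s_k<s_i$. So $g_i\ge G(i)$ for all large $T$. By (2), every NE $\pi$ therefore satisfies
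$$U_i(\pi)\ge U_i(\pi_i^*,\pi_{-i})\ge V_i(G(i))\qquad\text{for all }i. \tag{4}$$

**Step 4: What the agents can earn together.** We have $V_i(g)=\int_0^gw_i(x)\,dx$, where $w_i(x)=\alpha s_i^2\,I(\alpha F(i)^2x>c_i)$ is nondecreasing in $i$ for each $x\ge0$. The sets $\{i:g_i>x\}$ and $\{i:G(i)>x\}$ have the same size, and the second consists of the highest indices. Therefore
$$\sum_iV_i(g_i)=\int_0^\infty\sum_{i:\,g_i>x}w_i(x)\,dx\;\le\;\int_0^\infty\sum_{i:\,G(i)>x}w_i(x)\,dx=\sum_iV_i(G(i)).$$
By (2), every profile satisfies
$$\sum_iU_i(\pi)\le\liminf_{T\to\infty}\sum_iU_i^T(\pi)\le\sum_iV_i(G(i)).$$
So all the inequalities in (4) are equalities almost surely. This proves the third assertion. $\square$

**Remark on conventions:** The theorems also hold under two other readings of "equilibrium".

- Suppose that agents maximize expected long-term utility, which is finite by Step 1. In an equilibrium $\pi$, Step 2 gives $U_i(\pi)\le U_i(\pi_i^*,\pi_{-i})$ almost surely, and the two means are equal. So the two utilities agree almost surely, and $\pi$ is a NE in our sense.
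- Suppose that scores converge, as AS assume, and that a deviation counts only if the deviator's average utility converges. Only (4) needs checking. If $F(i)=0$, the utility under $\pi_i^*$ converges to zero by (2). Otherwise, run $\pi_i^*$ with $\lambda e_i^{\max}$ in place of $e_i^{\max}$. For all but countably many $\lambda\in(0,1)$, almost surely no other limiting score equals $\lambda s_i$. Then $g_i$ is eventually constant and the utility converges. For $\lambda$ near $1$, the arguments of Steps 1 and 3 bound the limit below by $\lambda^2V_i(G(i))$. Letting $\lambda\to1$ gives $U_i(\pi)\ge V_i(G(i))$.

## Example

Decreasing costs alone do not imply the third assertion, so some condition on the maximum efforts is needed. Take two agents, no noise, $\alpha=1$, and
$$G=(1,2),\qquad F=(1,2),\qquad c=(3,1),\qquad e^{\max}=(3,1).$$
Both tasks have value zero to agent 1, while their values to agent 2 are $3$ and $7$. Under $\pi^*$ the scores are $3$ and $2$, so agent 2 receives the worse task and earns $3$. It is also a NE for agent 1 never to work while agent 2 uses $\pi_2^*$. In that equilibrium agent 2 earns $7$.
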